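\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newcommand{\poa}{\mathrm{PoA}}
\newcommand{\pos}{\mathrm{PoS}}
\newcommand{\ess}{\mathrm{ESS}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{\LARGE\bf Stable Selfish Equilibria Are Optimal Above a Sharp Threshold:
Tight Efficiency Bounds for a Global Pandemic Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A population that spreads out to escape an epidemic must pay for its isolation, and uncoordinated individuals may strike this balance badly.
Brown et al.\ modeled this tradeoff as a location game with reproduction number $R_0$ and isolation cost $C$.
They bounded the price of anarchy of stable selfish equilibria by $3/C+R_0$ and showed that it is infinite for altruists.
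We sharpen both results.
First, for every $c>0$ we find the exact worst-case selfish price of anarchy among games with $CR_0=c$.
It lies between $1/c$ and $1/c+1/3$ for $c\le1$, equals $4/(4-c)$ for $1\le c<2$, and drops to $1$ for $c\ge2$.
For $R_0\ge1$, this improves the earlier bound by a factor greater than $R_0$.
Second, when all individuals share an altruism level $\lambda\in(0,1)$, we find the same worst case within a factor of $5/2$.
It is always at least $c$, and in each fixed game the price of anarchy grows as an explicit multiple of $(1-\lambda)^{-1/2}$ as $\lambda\to1$.
Third, for full altruists and given $R_0$, the worst-case ratio of the \emph{best} stable equilibrium to the optimum is exactly $1+2R_0$.
\end{abstract}

\section{Introduction}

During an epidemic, people can lower their risk of infection by living farther apart, but only at an economic and personal cost.
A policymaker would like to know how much is lost when each person makes this choice alone.
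Brown, Collins, Hill, Barboza, and Hines~\cite{Brown2021} proposed a compact model of this question.
A continuum of individuals divides itself among identical locations, an SIR epidemic runs at each one, and each resident pays her probability of infection plus an isolation cost inversely proportional to the local density.

The main results of~\cite{Brown2021} concern the price of anarchy~\cite{Koutsoupias1999} of evolutionarily stable states (ESS).
For selfish individuals it is bounded by $3/C+R_0$, where $R_0$ is the basic reproduction number and $C$ scales the isolation cost; for altruists it is infinite.
No matching lower bound accompanies the first result, and to our knowledge neither has since been sharpened.
Later bounds for epidemic games address other decisions.
For example, Zhang and Kapoor~\cite{Zhang2025} obtain a bound of $e^{R_0}/R_0$ on a welfare ratio when uniformly interacting groups choose among protective policies.

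Our central result is the best possible bound for selfish populations in terms of the product $CR_0$.
It behaves quite differently from the earlier bound, which grows with $R_0$.
The price of anarchy is always at most $\max\{2,\,1/(CR_0)+1/3\}$, and the selfish ESS is unique and optimal once $CR_0\ge2$.
The qualitative source of inefficiency is familiar from the theory of city sizes~\cite{Henderson1974,Albouy2016}: stability places a community on the rising part of its per-capita cost curve.
We compute the largest possible rise of that curve for an SIR epidemic.

We then consider the populations between the two extremes of~\cite{Brown2021}, using the partial altruism model of Chen and Kempe~\cite{Chen2008}.
Altruism is known to worsen the price of anarchy in some atomic games~\cite{Chen2014} and in routing games with mixed populations~\cite{Brown2020}.
Here, any positive common level of altruism destroys the optimality guarantee for $CR_0\geq2$, and we find the exact rate at which the price of anarchy diverges as altruism becomes complete.

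Finally, an infinite price of anarchy leaves open whether full altruists also have a good equilibrium.
Figure~1 of~\cite{Brown2021} suggests numerically that they may not.
We show that for given $R_0$, their worst-case price of stability~\cite{Anshelevich2008} is exactly $1+2R_0$.

\section{Model}

The game is that of~\cite{Brown2021}, with an added parameter for the level of altruism.

\subsection{Epidemic at a Location}

Locations are indexed by $\mathbb N$.
An \emph{allocation} $x=(x_i)_{i\in\mathbb N}$ has $x_i\ge0$ and $\sum_ix_i=1$, and its set of used locations is $N(x):=\{i:x_i>0\}$.%
\footnote{In~\cite{Brown2021}, a location may formally be used by a set of measure zero. Such locations only add to the social cost, and the equal-density description of ESS given there excludes them.}
Location $i$ follows the density-based SIR model~\cite{Hu2013}
\[
\dot S_i=-\beta S_iI_i,\quad \dot I_i=\beta S_iI_i-\gamma I_i,\quad \dot R_i=\gamma I_i,
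\]
with $I_i(0)=\eta x_i$ and $S_i(0)=(1-\eta)x_i$ for some $\eta\in(0,1)$.
Let $R_0:=\beta/\gamma$.
By the classical final size relation~\cite{Kermack1927}, the probability $p(x_i)$ that a resident is ever infected satisfies
\begin{equation}\label{eq:final}
p(x_i)=1-(1-\eta)e^{-R_0x_ip(x_i)}.
\end{equation}

\subsection{Location Game}

A \emph{pandemic location game} is a triple $G=(R_0,\eta,C)$ with $R_0,C>0$.
At a used location, the selfish and altruistic costs are
\[
J^{\rm s}(x_i):=\frac{C}{x_i}+p(x_i),\qquad
J^{\rm a}(x_i):=\frac{d}{dx_i}\big[x_ip(x_i)\big].
\]
An empty location has selfish cost $\infty$ and altruistic cost $C+\eta$.
The social cost is
\[
J(x):=\sum_{i\in N(x)}x_iJ^{\rm s}(x_i),
\]
and $J^*(G):=\inf_xJ(x)$.

For $\lambda\in[0,1]$, let $G^\lambda$ be the game in which every individual has cost $J^\lambda:=(1-\lambda)J^{\rm s}+\lambda J^{\rm a}$.
Thus $G^0=G$ is the selfish game and $G^1$ is the altruistic game of~\cite{Brown2021}.
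An empty location has infinite cost whenever $\lambda<1$.

\begin{definition}[{\cite[Def.~1]{Brown2021}}]
An allocation $x$ is an \emph{ESS} of $G^\lambda$ if
\begin{enumerate}
\item all used locations have the same cost $J^\lambda$, which does not exceed that of an empty location; and
\item either $|N(x)|=1$, or $(J^\lambda)'(x_i)>0$ for all $i\in N(x)$.
\end{enumerate}
\end{definition}

In particular, the single-location allocation is an ESS for every $\lambda<1$.
The prices of anarchy and stability are
\begin{align*}
\poa(G^\lambda)&:=\sup_{x\in\ess(G^\lambda)}J(x)/J^*(G),\\
\pos(G^\lambda)&:=\inf_{x\in\ess(G^\lambda)}J(x)/J^*(G).
\end{align*}

\section{Our Contributions}

Throughout, $c:=CR_0$.
For $0<c<2$, let $u_c$ be the unique positive solution of $e^u=1+u+u^2/c$, and set
\begin{equation}\label{eq:Phi}
\Phi(c):=\max\left\{\Big(1+\frac{u_c}{c}\Big)^2e^{-u_c},\ \frac{4}{4-c}\right\}.
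\end{equation}
For $c\ge2$, set $\Phi(c):=1$.
Our main result, Theorem~\ref{thm:selfish}, is that
\[
\sup\{\poa(G):CR_0=c\}=\Phi(c).
\]
Theorem~\ref{thm:fixed} examines tightness when $R_0$ is also prescribed, Theorem~\ref{thm:partial} treats partial altruists, and Theorem~\ref{thm:pos} treats full altruists.
We first develop the tools, and then state and prove these four theorems.

\subsection{Two Basic Lemmas}

We measure density on the scale $y:=R_0x_i$ and write $P(y):=p(y/R_0)$, or $P_\eta(y)$ when $\eta$ matters.
By~\eqref{eq:final}, this function depends only on $\eta$.
Define
\[
q:=1-P,\quad u:=yP,\quad z:=yq,\quad \delta:=-\ln(1-\eta),
\]
so that~\eqref{eq:final} reads $q=e^{-\delta-u}$.
Primes now denote derivatives in $y$.
Let $P_0(y)$ be the largest root in $[0,1]$ of $s=1-e^{-ys}$; it is positive exactly when $y>1$.

\begin{lemma}\label{lem:P}
The function $P$ is smooth in $y\ge0$ and $\eta$, with $P(0)=\eta$, and the following hold.
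\begin{enumerate}
\item We have $z<1$, so $P(y)\to1$ as $y\to\infty$. Moreover,
\begin{gather}
u'=\frac{P}{1-z},\qquad P'=\frac{qP}{1-z},\label{eq:d1}\\
u''=\frac{qP(2-y-z)}{(1-z)^3}.\label{eq:d2}
\end{gather}
\item $P_\eta(y)$ increases with $\eta$ and tends to $P_0(y)$ as $\eta\downarrow0$.
\item For $y\le1$,
\begin{equation}\label{eq:Pbounds}
\frac{\eta}{1-z}\le P\le\frac{\eta}{1-(1-\eta)y}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The function $F(s):=s-1+(1-\eta)e^{-ys}$ is convex with $F(0)<0<F(1)$.
It therefore has a unique root $P\in(0,1)$, at which its slope $1-z$ is positive.
The implicit function theorem gives smoothness.
Differentiating $q=e^{-\delta-u}$ gives $P'=qu'$, so $u'=P+zu'$, which proves~\eqref{eq:d1}.
Since $z=y-u$, we have $z'=q(1-y)/(1-z)$, and differentiating $u'$ yields~\eqref{eq:d2}.

Likewise, $\partial P/\partial\delta=q/(1-z)>0$.
As $F(P_0)<0$, we have $P>P_0$.
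The limit of $P$ as $\eta\downarrow0$ is thus a root of $s=1-e^{-ys}$ no smaller than $P_0$, so it equals $P_0$.

Finally, $1-\eta=qe^{yP}\ge q+zP$ gives the left side of~\eqref{eq:Pbounds}, and $q\ge(1-\eta)(1-yP)$ gives the right side.
\end{proof}

On this scale the selfish cost is
\[
j(y):=c/y+P(y),
\]
and the altruistic cost is $u'(y)$.
The social cost is a weighted average of the values $j(R_0x_i)$.
Hence
\begin{equation}\label{eq:mu}
J^*(G)\ge\mu:=\inf_{y>0}j(y),\qquad \eta\le\mu\le1.
\end{equation}
We also use two direct consequences of the definitions: an allocation with $n$ used locations costs at least $Cn+\eta$, and the uniform one costs $Cn+P(R_0/n)$.
In particular, $J^*(G)\to\eta$ as $C\to0$ with $R_0$ and $\eta$ fixed.

Call $y>0$ \emph{$\lambda$-stable} if $(1-\lambda)j'(y)+\lambda u''(y)>0$.
If an ESS uses several locations, each has a $\lambda$-stable scaled density.
Conversely, for $\lambda<1$, the uniform allocation on $n$ locations is an ESS whenever $R_0/n$ is $\lambda$-stable.
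The next lemma turns any stable density into a lower bound.

\begin{lemma}\label{lem:transfer}
Fix $c$, $\eta$, $\lambda<1$, and a $\lambda$-stable $y$.
The games $G=(R_0,\eta,c/R_0)$ satisfy
\[
\liminf_{R_0\to\infty}\poa(G^\lambda)\ge j(y)/\mu.
\]
\end{lemma}

\begin{proof}
These games share the same function $j$.
For any $w>0$, the uniform allocation on $\lceil R_0/w\rceil$ locations has scaled density tending to $w$ and cost tending to $j(w)$.
With~\eqref{eq:mu}, this gives $J^*(G)\to\mu$.
The $\lambda$-stable set is open, so for $w=y$ this allocation is an ESS for all large $R_0$.
\end{proof}

\subsection{The Structure of Equilibria}

We begin with selfish individuals.
Taking $u$ as the variable gives a complete description of their cost curve.

\begin{proposition}\label{prop:selfish}
If $c\ge2$, then $j$ is strictly decreasing.
If $c<2$, there is $\delta^*>0$, depending only on $c$, such that:
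\begin{enumerate}
\item For $\delta\ge\delta^*$, $j$ is strictly decreasing.
\item For $\delta<\delta^*$, there are $0<y_-<y_+$ with $j'>0$ on $(y_-,y_+)$ and $j'<0$ outside $[y_-,y_+]$.
\item The peak value $M:=j(y_+)$ satisfies $M<4/(4-c)$ and
\begin{equation}\label{eq:supM}
\sup_{0<\delta<\delta^*}M/\mu=\Phi(c).
\end{equation}
\end{enumerate}
Furthermore, $1/c\le\Phi(c)\le1/c+1/3$ for $c\le1$, and $\Phi(c)=4/(4-c)$ for $1\le c<2$.
\end{proposition}

\begin{proof}
The map $y\mapsto u$ is an increasing bijection of $(0,\infty)$.
Substituting $y=u/P$ and $1/q=e^{\delta+u}$ in~\eqref{eq:d1} gives
\[
y^2P'=\frac{u^2q}{P-uq}=\frac{u^2}{e^{\delta+u}-1-u}.
\]
Since $y^2j'=y^2P'-c$, the sign of $j'$ is that of $g(u)-\delta$, where
\[
g(u):=\ln\frac{Q}{c}-u,\qquad Q:=c+cu+u^2.
\]
Note that $g$ does not depend on $\eta$, that $g(0)=0$, and that
\[
\frac{dg}{du}=\frac{u(2-c-u)}{Q}.
\]
If $c\ge2$, then $g<0$ on $(0,\infty)$, so $j'<0$.
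If $c<2$, then $g$ increases to its maximum $\delta^*:=g(2-c)>0$ and then decreases to $-\infty$; its unique positive zero is $u_c$.
This proves items 1 and 2, where $y_\pm$ correspond to the two roots $u_-<2-c<u_+$ of $g(u)=\delta$.

At either root, $q=e^{-\delta-u}=c/Q$, so $P=u(u+c)/Q$ and
\[
j=P\Big(1+\frac cu\Big)=V(u):=\frac{(u+c)^2}{Q}.
\]
Thus $M=V(u_+)$ and $m:=j(y_-)=V(u_-)$.
Since $j(y)\to1$ as $y\to\infty$, we have $M>1$ and $\mu=\min\{m,1\}$.
Therefore $M/\mu=\max\{M,M/m\}$, and we maximize each term over $\delta$.

For the first term, direct expansion gives
\begin{equation}\label{eq:square}
\frac{4}{4-c}-V(u)=\frac{c\,(u+c-2)^2}{(4-c)Q}.
\end{equation}
Hence $M<4/(4-c)$.
As $\delta\uparrow\delta^*$, we have $u_+\to2-c$ and so $M\to4/(4-c)$.

For the second term, we compute
\[
\frac{d\ln V}{du}=\frac{c(2-c-u)}{(u+c)Q}=\frac{c}{u(u+c)}\,\frac{dg}{du}.
\]
Because $g(u_\pm)=\delta$, it follows that
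\[
\frac{d}{d\delta}\ln\frac Mm=\frac{c}{u_+(u_++c)}-\frac{c}{u_-(u_-+c)}<0.
\]
The supremum of $M/m$ is therefore its limit as $\delta\downarrow0$, where $u_-\to0$ and $u_+\to u_c$.
Using $V(0)=c$, and $Q=ce^{u_c}$ at $u=u_c$, this limit is
\[
V(u_c)/c=(1+u_c/c)^2e^{-u_c}.
\]
This proves~\eqref{eq:supM}.

Finally, $M>1$ and~\eqref{eq:square} give $1\le V(u_c)\le4/(4-c)$.
The last claims follow, since for $c\le1$,
\[
\frac{4}{c(4-c)}=\frac1c+\frac1{4-c}\le\frac1c+\frac13 .
\]
\end{proof}

For partial altruists, the strength of altruism enters through
\[
A:=\frac{1+\lambda}{1-\lambda}.
\]

\begin{proposition}\label{prop:partial}
Let $\lambda\in[0,1)$.
\begin{enumerate}
\item If $y$ is $\lambda$-stable, then
\begin{equation}\label{eq:stablecost}
j(y)<cq+P+\sqrt{AcqP}.
\end{equation}
\item If $y\le1$, $P(y)\le1/2$, and $Ay^2qP\ge c$, then $y$ is $\lambda$-stable.
\item If $\lambda>0$, then $y=1$ is $\lambda$-stable for all sufficiently small $\eta$.
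\end{enumerate}
\end{proposition}

\begin{proof}
Let $\theta:=\lambda/(1-\lambda)$, so that $A=1+2\theta$.
By~\eqref{eq:d1} and~\eqref{eq:d2}, $y$ is $\lambda$-stable exactly when $H(y)>c$, where
\begin{equation}\label{eq:H}
H(y):=y^2qP\left[\frac{1}{1-z}+\theta\,\frac{2-y-z}{(1-z)^3}\right].
\end{equation}
Since $0<z<1$ and $z\le y$, the bracket is at most $A/(1-z)^2$.
Thus $H(y)>c$ implies
\[
\frac1y-q=\frac{1-z}{y}<\sqrt{\frac{AqP}{c}},
\]
which is~\eqref{eq:stablecost}.

In item 2 we have $y\le\min\{1,2z\}$.
If $z\le1/2$, then $2-y-z\ge2-3z\ge2(1-z)^2$.
If $z\ge1/2$, then $2-y-z\ge1-z\ge2(1-z)^2$.
In both cases the bracket exceeds $A$, so $H(y)>c$.

For item 3, $H(1)=q(1+\theta/P)$, and $P_\eta(1)\to0$ as $\eta\downarrow0$.
\end{proof}

For full altruists, the option of opening a new location caps the density.
By Lemma~\ref{lem:P}, $u''>0$ on $[0,1]$, with $u'(0)=\eta$ and $u'(1)=1$, while $u'(y)>1$ for $y>1$; the last three facts also appear in~\cite{Brown2021}.
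Define
\[
y^*:=\max\{y\in(0,1]:u'(y)\le C+\eta\}.
\]

\begin{proposition}\label{prop:alt}
The following hold in $G^1$.
\begin{enumerate}
\item The uniform allocation on $\lceil R_0/y^*\rceil$ locations is an ESS.
\item $C/y^*\le2(C+\eta)$.
\item If $C+\eta<1$, every ESS uses at least $R_0/y^*$ locations.
\item For fixed $\eta$, $C/y^*\to2\eta(1-\eta)$ as $C\to0$.
\end{enumerate}
\end{proposition}

\begin{proof}
The allocation in item 1 has scaled density $y\le y^*$, so $u'(y)\le C+\eta$ and $u''(y)>0$.

Item 2 is immediate if $y^*=1$.
Otherwise,~\eqref{eq:d1} and~\eqref{eq:Pbounds} give
\[
C+\eta=u'(y^*)\le\frac{\eta}{(1-y^*)^2}.
\]
Hence $\eta\ge(C+\eta)(1-2y^*)$, which is item 2.

If $C+\eta<1$, then $u'(y)>C+\eta$ for every $y>y^*$.
Every ESS therefore has $R_0x_i\le y^*$ for all $i$, proving item 3.

As $C\to0$, we have $y^*\to0$, and $C/y^*=(u'(y^*)-u'(0))/y^*$ tends to $u''(0)=2\eta(1-\eta)$.
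\end{proof}

\subsection{The Efficiency of Equilibria}

We can now prove the main theorem.

\begin{theorem}\label{thm:selfish}
For every $c>0$,
\[
\sup\{\poa(G):CR_0=c\}=\Phi(c).
\]
In particular, every pandemic location game satisfies
\[
\poa(G)\le\max\Big\{2,\ \frac{1}{CR_0}+\frac13\Big\}.
\]
If $CR_0\ge2$, the single-location allocation is the only selfish ESS, and it is optimal.
\end{theorem}

\begin{proof}
If $j$ is strictly decreasing, no density is $0$-stable, so the only ESS uses one location.
It is optimal, because $j(R_0x_i)\ge j(R_0)$ at every used location of any allocation.
This covers $c\ge2$, as well as $c<2$ with $\delta\ge\delta^*$.

Suppose that $c<2$ and $\delta<\delta^*$.
An ESS with several locations has all its scaled densities in $(y_-,y_+)$, so it costs less than $M$.
The single-location ESS costs $j(R_0)$.
It is optimal if $R_0\le y_-$, by the preceding argument, and otherwise it costs at most $M$.
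By~\eqref{eq:mu} and~\eqref{eq:supM},
\[
\poa(G)\le M/\mu\le\Phi(c).
\]

Conversely, every $y\in(y_-,y_+)$ is $0$-stable.
Applying Lemma~\ref{lem:transfer} and letting $y\uparrow y_+$ shows that the supremum in the theorem is at least $M/\mu$.
This holds for each $\delta<\delta^*$, so~\eqref{eq:supM} gives equality.
The explicit bound follows from the estimates of $\Phi$ in Proposition~\ref{prop:selfish}.
\end{proof}

Those estimates also give $\Phi(c)<1+3/c$ for every $c$, that is,
\[
\Phi(CR_0)<\frac1{R_0}\Big(\frac3C+R_0\Big).
\]
Thus for $R_0\ge1$, Theorem~\ref{thm:selfish} improves the bound of~\cite{Brown2021} by a factor greater than $R_0$.%
\footnote{The bound in~\cite{Brown2021} is stated for all $R_0>0$, but it can fail for $R_0<1$: with $R_0=1/2$ and $C=10$ it equals $0.8$. Its proof applies the derivative condition to the single-location ESS, which is exempt from that condition. Our proofs do not use this bound.}
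For $R_0=3$ and $C=0.1$, the guarantee falls from $33$ to at most $11/3$.
Note also that the threshold is abrupt: $\Phi(c)\to2$ as $c\uparrow2$, while $\Phi(2)=1$.

The lower bound above lets $R_0$ grow, so it is natural to ask what happens for a given disease.
Define
\[
W(R_0,C):=\sup_{\eta\in(0,1)}\poa(R_0,\eta,C).
\]

\begin{theorem}\label{thm:fixed}
\begin{enumerate}
\item For $R_0\ge2$ and every $C>0$,
\[
\tfrac12\Phi(CR_0)\le W(R_0,C)\le\Phi(CR_0).
\]
\item For fixed $R_0>1$,
\[
\lim_{C\to0}C\,W(R_0,C)=P_0(R_0)/\lceil R_0\rceil.
\]
\item For fixed $R_0<1$, we have $W(R_0,C)\le1/(1-R_0)$ for every $C$, and $W(R_0,C)\to1/(1-R_0)$ as $C\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The uniform allocation on $\lceil R_0\rceil$ locations has scaled density at most $1$, so its cost tends to $C\lceil R_0\rceil$ as $\eta\downarrow0$.
Comparing it with the single-location ESS gives, for every $\lambda<1$,
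\begin{equation}\label{eq:single}
\sup_\eta\poa(G^\lambda)\ge\frac{C+P_0(R_0)}{C\lceil R_0\rceil}
=\frac{c+R_0P_0(R_0)}{c\lceil R_0\rceil}.
\end{equation}

\emph{Item 1.}
Only the lower bound needs proof.
For $c\ge1$ it follows from $\Phi(c)<2$, so let $c<1$.
The inequalities $e^{3/2}>4$ and $e^{8/3}>9$ imply $P_0(2)>3/4$ and $P_0(3)>8/9$.
Thus~\eqref{eq:single} is at least $1/(2c)+1/3$ for $2\le R_0\le3$.
For $R_0>3$ we have $R_0/\lceil R_0\rceil>3/4$, so it is at least $2/(3c)$.
Both values are at least $\frac12(1/c+1/3)\ge\frac12\Phi(c)$.

\emph{Item 2.}
The lower bound is~\eqref{eq:single}.
For the upper bound, every selfish ESS costs at most $P_\eta(R_0)+c+\sqrt c$.
For several locations this follows from~\eqref{eq:stablecost} with $A=1$, and for one location from $C<c$.

Let $k:=\lceil R_0\rceil-1$, so that $1\le k<R_0$.
An allocation with at most $k$ used locations has some $x_i\ge1/k$, so it costs at least $P_0(R_0/k)/k>0$.
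Hence for all small $C$, we have $J^*(G)\ge C\lceil R_0\rceil$ for every $\eta$.
Fix $\varepsilon\in(0,1)$.
Using this bound for $\eta<\varepsilon$, and $J^*(G)\ge\varepsilon$ for $\eta\ge\varepsilon$, we obtain
\[
\limsup_{C\to0}C\,W(R_0,C)\le P_\varepsilon(R_0)/\lceil R_0\rceil.
\]
Now let $\varepsilon\downarrow0$.

\emph{Item 3.}
On $(0,1]$ we have $(y^2j')'=yu''>0$.
Thus if $y\le R_0$ is $0$-stable, then $j$ increases on $[y,R_0]$.
The single-location ESS is therefore the worst one, and~\eqref{eq:Pbounds} gives
\[
\poa(G)\le\frac{C+P(R_0)}{C+\eta}\le\frac{P(R_0)}{\eta}\le\frac1{1-R_0}.
\]
For fixed $\eta$, $\poa(G)\to P(R_0)/\eta$ as $C\to0$.
By~\eqref{eq:Pbounds}, this limit is at least $1/(1-R_0q(R_0))$, which tends to $1/(1-R_0)$ as $\eta\downarrow0$.
\end{proof}

We turn to partial altruism.
Let $\bar c:=\max\{c,1\}$ and
\[
B:=\bar c+\tfrac12\sqrt{A\bar c},\qquad \Phi_\lambda(c):=\max\{\Phi(c),B\}.
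\]

\begin{theorem}\label{thm:partial}
For every $\lambda\in(0,1)$ and $c>0$, the worst case $S:=\sup\{\poa(G^\lambda):CR_0=c\}$ satisfies
\begin{equation}\label{eq:partial}
\max\big\{c,\ \tfrac25\Phi_\lambda(c)\big\}\le S\le\Phi_\lambda(c).
\end{equation}
Moreover, for every fixed game $G$,
\begin{equation}\label{eq:rate}
\lim_{\lambda\uparrow1}\sqrt{1-\lambda}\;\poa(G^\lambda)
=\frac{\sqrt{2CR_0\,\eta(1-\eta)}}{J^*(G)}.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Upper bound.}
The single-location allocation is also a selfish ESS, so Theorem~\ref{thm:selfish} covers it.
It remains to show that $j(y)\le\Phi_\lambda(c)\mu$ for every $\lambda$-stable $y$.
Since $z<1$, for all $w>0$ we have
\begin{equation}\label{eq:jlow}
j(w)>cq(w)+P(w)=c+(1-c)P(w).
\end{equation}
If $c\ge1$, this gives $\mu\ge1$, while~\eqref{eq:stablecost} and $qP\le1/4$ give $j(y)<B$.

Let $c<1$.
If $\delta<\delta^*$ and $y\ge y_-$, then $j(y)\le M\le\Phi(c)\mu$.
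Otherwise $j$ decreases on $(0,y]$, so $\mu=\inf_{w\ge y}j(w)$.
The right side of~\eqref{eq:jlow} increases with $w$.
Hence, with $q$ and $P$ evaluated at $y$,
\[
\mu\ge cq+P\ge2\sqrt{cqP}.
\]
Now~\eqref{eq:stablecost} gives $j(y)<(1+\sqrt A/2)\mu=B\mu$.

\emph{Lower bound.}
For small $\eta$, the density $y=1$ is $\lambda$-stable by Proposition~\ref{prop:partial}.
As $j(1)>c$ and $\mu\le1$, Lemma~\ref{lem:transfer} gives $S\ge c$.
Letting $R_0\to\infty$ in~\eqref{eq:single} gives $S\ge1/c$.
These two bounds and Proposition~\ref{prop:selfish} imply $S\ge\frac12\Phi(c)$.

To show $S\ge\frac25B$, note that for $y\le1$ and $s\in(0,1)$, the value $\eta=1-(1-s)e^{ys}$ lies in $(0,1)$ and gives $P(y)=s$.
We may therefore prescribe both $y$ and $P(y)$.

First let $c\ge1$.
If $A\le4c$, then $B\le2c\le2S$.
If $A>4c$, take $y=2\sqrt{c/A}$ and $P(y)=1/2$.
Then $Ay^2qP=c$, so $y$ is $\lambda$-stable, and Lemma~\ref{lem:transfer} gives
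\[
S\ge c/y=\tfrac12\sqrt{Ac}\ge B/2.
\]

Next let $c<1$.
If $A\le9$, then $\frac25B\le1\le S$.
If $A>9$, take $y=(1+c)/\sqrt A$ and $P(y)=s:=c/(1+c)$.
Again $Ay^2qP=c$, so $y$ is $\lambda$-stable, and $j(y)=s(1+\sqrt A)$.
Put $w:=(1+c)/2<1$, so that $c/w=2s$.
The upper bound in~\eqref{eq:Pbounds} increases with $\eta$, and $\eta\le s$, so
\[
P(w)\le\frac{s}{1-(1-s)w}=2s.
\]
Thus $\mu\le4s$, and Lemma~\ref{lem:transfer} gives
\[
S\ge\frac{1+\sqrt A}{4}\ge\frac{2+\sqrt A}{5}=\frac25B.
\]

\emph{The limit.}
Fix $G$ and $\varepsilon>0$, and let $K_\varepsilon:=\max_{[0,\varepsilon]}qP$.
A location with $y\ge\varepsilon$ costs at most $c/\varepsilon+1$.
By~\eqref{eq:stablecost}, a $\lambda$-stable location with $y<\varepsilon$ costs at most $\bar c+\sqrt{AcK_\varepsilon}$.
The single-location ESS costs at most $C+1$.
Letting $\lambda\uparrow1$ and then $\varepsilon\downarrow0$, we obtain
\[
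\limsup_{\lambda\uparrow1}\frac{\poa(G^\lambda)}{\sqrt A}\le\frac{\sqrt{c\eta(1-\eta)}}{J^*(G)}.
\]
For the reverse inequality, fix $t>\sqrt{c/(\eta(1-\eta))}$ and take the uniform allocation on $\lceil R_0\sqrt A/t\rceil$ locations.
Its scaled density satisfies $y\sqrt A\to t$, so~\eqref{eq:H} gives $H(y)\to t^2\eta(1-\eta)>c$.
It is therefore an ESS for $\lambda$ near $1$, with cost at least $c/y\sim c\sqrt A/t$.
Letting $t$ decrease to its lower limit, and using $(1-\lambda)A\to2$, proves~\eqref{eq:rate}.
\end{proof}

For $c\ge2$, the worst case thus jumps from $1$ at $\lambda=0$ to at least $c$ at every $\lambda\in(0,1)$.
The reason is visible in Proposition~\ref{prop:partial}: when $\eta$ is small, the external cost rises so steeply near the epidemic threshold $y=1$ that a little altruism makes this density stable, however costly isolation is.

Our last theorem concerns the best equilibrium available to full altruists.

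\begin{theorem}\label{thm:pos}
For every $R_0>0$,
\[
\sup_{\eta,\,C}\pos(G^1)=1+2R_0.
\]
\end{theorem}

\begin{proof}
Consider the uniform ESS on $n=\lceil R_0/y^*\rceil$ locations, and let $y:=R_0/n$.
Then $P(y)\le P(R_0)$ and $P(y)\le u'(y)\le C+\eta$.
The single-location allocation costs $C+P(R_0)$, and every other allocation costs at least $2C+\eta$.
Hence
\[
J^*(G)\ge C+P(y)\ge C+\eta.
\]
By Proposition~\ref{prop:alt}, the cost of this ESS is
\begin{align*}
Cn+P(y)&\le J^*(G)+C(n-1)\\
&\le J^*(G)+R_0C/y^*\\
&\le(1+2R_0)J^*(G).
\end{align*}

Conversely, fix $\eta$ and let $C\to0$.
By Proposition~\ref{prop:alt}, every ESS costs at least
\begin{equation}\label{eq:altlow}
\eta+R_0C/y^*\ \longrightarrow\ \eta+2R_0\eta(1-\eta).
\end{equation}
Since $J^*(G)\to\eta$, we have $\liminf_{C\to0}\pos(G^1)\ge1+2R_0(1-\eta)$.
Letting $\eta\downarrow0$ completes the proof.
\end{proof}

This also strengthens the comparison in~\cite{Brown2021}, where all but finitely many altruistic ESS are shown to be worse than the worst selfish one.
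Fix $R_0>1$ and $\eta=1/2$, and let $C\to0$.
The limit in~\eqref{eq:altlow} is $(1+R_0)/2$, whereas every selfish ESS costs at most $\max\{C+1,\,4/(4-c)\}\to1$.
So for small $C$, \emph{every} altruistic ESS is worse than \emph{every} selfish ESS, and the ratio is asymptotically at least $(1+R_0)/2$.

\section{Conclusion}

For each value of $CR_0$, we have found the exact worst-case price of anarchy of stable selfish behavior in the pandemic location game.
Selfishness loses at most a factor of $2$ when $CR_0\ge1$, and nothing when $CR_0\ge2$.
Neither guarantee extends to all such games under any positive common level of altruism.
For full altruists, even the best stable equilibrium can exceed the optimal cost by a factor approaching $1+2R_0$.
It remains open to close the factor of $5/2$ in~\eqref{eq:partial}, to find $W(R_0,C)$ exactly for all parameters, and to treat populations with differing levels of altruism.

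\end{document}
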